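\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Hc}{\mathcal{H}_\theta}
\newcommand{\done}{\hfill$\square$}
\begin{document}

\title{\textbf{The Price of Bias Reduction for the Mean of a Heavy-tailed Distribution in Hall's Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask how far the bias of an estimator of a heavy-tailed mean can be reduced, and at what cost. The tail equals $cx^{-\alpha}+dx^{-\beta}$ up to a remainder bounded by $Mx^{-\delta}$, where $1<\alpha<2$, $\alpha<\beta<\delta$, $c>0$, $d\neq0$, the constants $\delta$ and $M$ are known, and $M$ is large enough. The minimax rate is $r_n=n^{-(\delta-1)/(2\delta-\alpha)}$. We prove that, if the worst-case bias may not exceed $\varepsilon r_n$, the smallest worst-case mean absolute error has the exact order
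\[
r_n\left(\log\log(1/\varepsilon)\right)^{(2-\alpha)/(2\delta-\alpha)}
\]
for $\exp(-n^a)\le\varepsilon\le e^{-3}$, with $a>0$ below an explicit bound. The lower bound holds even if $(\alpha,\beta,c,d)$ is known, and the upper bound only needs it to lie in a known compact set. For error moments of any order $p>1$, the cost is at least a power of $1/\varepsilon$, until the rate of the sample mean is reached. Finally, for known parameters and $\delta\ge2\alpha$, an estimator with bias at most $e^{-m_n}$ can have a mean absolute error of smaller order than the sample mean if and only if $m_n=o(\sqrt n\log n)$.
\end{abstract}

\section{Introduction}\label{sec1}

Consider independent non-negative random variables $X_1,\dots,X_n$ with a common distribution function $F$, whose tail $\overline F=1-F$ follows the model of Hall (1982):
\begin{equation}\label{hall}
\overline F(x)=cx^{-\alpha}+dx^{-\beta}+o(x^{-\beta}),\qquad x\to\infty .
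\end{equation}
Here $c>0$, $d\ne0$ and $\beta>\alpha$. We take $1<\alpha<2$, so that the mean $\mu=\mu(F)$ is finite and the second moment is not. The sample mean $\overline X_n$ is unbiased, but its mean absolute error (MAE) has order $n^{1/\alpha-1}$ and its limit law is not Gaussian. Under a mere bound on the moment of order $\alpha$, this rate is optimal (Devroye \textit{et al.}, 2016; see van Parys and Zwart, 2026, for sharp constants).

Model (\ref{hall}) allows faster rates. Peng (2001) replaced the $k$ largest observations by a fitted Pareto tail and obtained an asymptotically normal estimator with error of order
\begin{equation}\label{norm}
n^{-1/2}(n/k)^{1/\alpha-1/2}.
\end{equation}
A large $k$ is desirable, but it brings bias. Brahimi, Meraghni, Necir and Yahia (2012) reduced this bias by fitting both terms of (\ref{hall}) under a third-order condition, using the estimators of Peng and Qi (2004) and Li \textit{et al.} (2010). Deme \textit{et al.} (2015) gave a reduced-bias estimator of the conditional tail expectation.

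The mean differs from the tail index and from high quantiles in that it has an unbiased estimator. The bias which Brahimi \textit{et al.} reduce was accepted deliberately, in exchange for accuracy. How much of it can be removed before that accuracy is lost? By bias we mean $\E T-\mu$ at the given sample size, the quantity that their simulation study estimates, rather than the centre of a limit law.

We study this question when the remainder in (\ref{hall}) is bounded by $Mx^{-\delta}$, with $M$ and $\delta>\beta$ known. Put
\begin{equation}\label{rate}
r_n:=n^{-(\delta-1)/(2\delta-\alpha)},\qquad \gamma:=\frac{2-\alpha}{2\delta-\alpha}\in(0,1).
\end{equation}
The rate $r_n$ is the value of (\ref{norm}) at $k=n^{2(\delta-\alpha)/(2\delta-\alpha)}$. A two-point argument of the kind used by Hall and Welsh (1984) shows that it cannot be improved. Fithian and Wager (2015) obtained a rate of the same form in a second-order model with a background sample.

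The usual way to bring the bias down to $\varepsilon r_n$ is to raise the threshold, which multiplies the error by a power of $1/\varepsilon$. For the MAE this is very far from optimal. We show that the necessary and sufficient factor is $(\log\log(1/\varepsilon))^{\gamma}$, as long as $\log(1/\varepsilon)$ is at most a small power of $n$. A bias of $n^{-100}$, for instance, costs a factor $(\log\log n)^\gamma$. On the other hand, a bias of $\exp(-\sqrt n\log n)$ already forces the rate of the sample mean.

The closest earlier results concern other models. Low (1995) and Derumigny and Schmidt-Hieber (2023) proved power-law trade-offs between bias and variance. Our Theorem \ref{T4} is of that type and is included for contrast. For pointwise estimation in Gaussian white noise, Derumigny and Schmidt-Hieber (2024) showed that a bias of at most the minimax order forces a mean absolute deviation of at least that order. That statement leaves open how the deviation must grow when the bias is reduced further. To our knowledge, the iterated logarithm has not been identified before. At the other extreme, Halmos (1946) showed that $\overline X_n$ is the only symmetric unbiased estimator of the mean over sufficiently rich classes. Our Theorem \ref{T3} says how small a bias is as restrictive, for the rate, as no bias at all.

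Our estimator rests on a simple fact. If $Y_i\ge-1$ are independent with a small mean $\vartheta$, then $\prod_{i\le l}(1+Y_i)$ is non-negative with mean $(1+\vartheta)^l$. Its first absolute moment is therefore bounded for $l\le1/|\vartheta|$, however large its variance may be. Such products are familiar from the Poisson estimator of Monte Carlo theory (Beskos \textit{et al.}, 2006; Jacob and Thiery, 2015). We combine them to estimate the bias of a preliminary estimator. For the lower bound, we continue the bias analytically to a narrow strip. It is known that the number of accurate digits decays exponentially with the distance along a strip (Trefethen, 2020), and this produces the iterated logarithm.

Section \ref{sec2} states the results and Section \ref{sec3} illustrates them on the Fr\'echet law. The proofs are in Section \ref{sec4}, and Section \ref{sec5} discusses limitations. Two auxiliary lemmas are proved in the Appendix.

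\section{Main results}\label{sec2}

Fix $\delta>1$ and $M>0$. We call $\theta=(\alpha,\beta,c,d)$ \emph{admissible} if $1<\alpha<2$, $\alpha<\beta<\delta$, $c>0$ and $d\ne0$. For such $\theta$, write $h_\theta(x):=cx^{-\alpha}+dx^{-\beta}$ and let $\Hc$ be the set of distributions on $[0,\infty)$ with
\begin{equation}\label{class}
|\overline F(x)-h_\theta(x)|\le Mx^{-\delta}\quad\text{for all }x\ge1 .
\end{equation}
We call $F_0\in\Hc$ \emph{interior} if it satisfies (\ref{class}) with some $M_0<M$ in place of $M$. Interior elements exist once $M$ is large enough.

\begin{example}\label{ex}
The Fr\'echet law $F_0(x)=\exp(-x^{-\alpha})$ is interior for $\theta=(\alpha,2\alpha,1,-1/2)$, $\delta=3\alpha$ and any $M>1/6$. Here $r_n$ is the value of (\ref{norm}) at $k=n^{4/5}$, the upper end of the range of $k$ considered by Brahimi et al. (2012).
\end{example}

An \emph{estimator} is a possibly randomized statistic $T$ that is integrable under each distribution considered. Its worst-case bias and MAE are
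\[
B_\theta(T):=\sup_{F\in\Hc}|\E_FT-\mu(F)|,\qquad
R_\theta(T):=\sup_{F\in\Hc}\E_F|T-\mu(F)| .
\]
The quantities $r_n$ and $\gamma$ are always computed from the index $\alpha$ of $\theta$. In all lower bounds, $T$ may depend on $\theta$. Our main result consists of the first two theorems.

\begin{theorem}\label{T1}
Assume that $\Hc$ has an interior element. There is $\kappa>0$ such that, for all large $n$, every estimator satisfies $R_\theta(T)\ge\kappa r_n$ and, for all $e^{-n}\le\varepsilon\le e^{-3}$,
\[
B_\theta(T)\le\varepsilon r_n\quad\Longrightarrow\quad
R_\theta(T)\ge\kappa\, r_n\left(\log\log(1/\varepsilon)\right)^{\gamma}.
\]
\end{theorem}

\begin{theorem}\label{T2}
Let $\Theta$ be a compact set of admissible parameters and let
\begin{equation}\label{a}
0<a<\min_{\theta\in\Theta}\frac{(\delta-1)(\delta-\alpha)}{2\delta(2\delta-\alpha)} .
\end{equation}
There is a constant $C$ with the following property. For all large $n$ and all $\exp(-n^a)\le\varepsilon\le e^{-3}$, there is a non-randomized estimator $\widehat\mu_{n,\varepsilon}$ such that, simultaneously for all $\theta\in\Theta$,
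\begin{equation}\label{upper}
B_\theta(\widehat\mu_{n,\varepsilon})\le\varepsilon r_n,\qquad
R_\theta(\widehat\mu_{n,\varepsilon})\le C\,r_n\left(\log\log(1/\varepsilon)\right)^{\gamma}.
\end{equation}
\end{theorem}

The next theorem shows that some restriction of the form $\log(1/\varepsilon)\le n^a$ is unavoidable.

\begin{theorem}\label{T3}
Let $F_0$ be an interior element of $\Hc$.

(i) For every $K>0$ there is $\kappa>0$ such that, for all large $n$,
\[
B_\theta(T)\le\exp(-K\sqrt n\log n)\quad\Longrightarrow\quad
\E_{F_0}|T-\mu(F_0)|\ge\kappa\, n^{1/\alpha-1}.
\]

(ii) If $\delta\ge2\alpha$ and $0\le m_n=o(\sqrt n\log n)$, there are estimators $T_n$, depending on $\theta$, with $B_\theta(T_n)\le e^{-m_n}$ for all large $n$ and $R_\theta(T_n)=o(n^{1/\alpha-1})$.
\end{theorem}

The iterated logarithm does not extend to any higher moment of the error.

\begin{theorem}\label{T4}
Let $F_0$ be an interior element of $\Hc$ and let $p>1$. There are $\kappa,\varepsilon_0>0$ such that, for all large $n$ and all $0<\varepsilon\le\varepsilon_0$, the condition $B_\theta(T)\le\varepsilon r_n$ implies
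\[
\left(\E_{F_0}|T-\mu(F_0)|^p\right)^{1/p}\ge
\kappa\min\left\{r_n\,\varepsilon^{-(2-\alpha)/(2\delta-2)},\ n^{1/\alpha-1}\right\}.
\]
\end{theorem}

The three lower bounds use only distributions that coincide with an interior $F_0$ beyond some finite point. They therefore remain true if the class is restricted by any asymptotic tail condition that $F_0$ satisfies, such as third-order regular variation.

A very small bias is also compatible with Gaussian confidence intervals.

\begin{corollary}\label{cor}
In Theorem \ref{T2}, let $\varepsilon=\varepsilon_n\to0$. There are randomized estimators $\widetilde\mu_n$ satisfying (\ref{upper}), and statistics $\widehat{se}_n$, such that
\[
(\widetilde\mu_n-\mu)/\widehat{se}_n\overset{d}{\rightarrow}\mathcal N(0,1),\quad\text{as }n\to\infty,
\]
uniformly over $\theta\in\Theta$ and $F\in\Hc$.
\end{corollary}

\section{Illustration}\label{sec3}

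Take $\alpha=3/2$ in Example \ref{ex}, one of the two cases simulated by Brahimi \textit{et al.} (2012). Then $r_n=n^{-7/15}$, $\gamma=1/15$, and the fraction in (\ref{a}) equals $7/45>1/7$. The theorems give the following orders over $\Hc$. The last column is a lower bound on the root mean squared error (RMSE).

\begin{center}
\begin{tabular}{lll}\hline
Bias allowed & Smallest worst-case MAE & RMSE at least\\\hline\hline
any & $n^{-7/15}$ & $n^{-7/15}$\\
$n^{-1}$ & $n^{-7/15}(\log\log n)^{1/15}$ & $n^{-3/7}$\\
$n^{-7/3}$ & $n^{-7/15}(\log\log n)^{1/15}$ & $n^{-1/3}$\\
$\exp(-n^{1/7})$ & $n^{-7/15}(\log n)^{1/15}$ & $n^{-1/3}$\\
$\exp(-\sqrt n\log n)$, or zero & $n^{-1/3}$ (sample mean) & $n^{-1/3}$\\\hline
\end{tabular}
\end{center}

\section{Proofs}\label{sec4}

The letter $C$ denotes constants that do not depend on $n$, $\varepsilon$ or $T$ and may change from line to line. We write $x\asymp y$ if $x/y$ lies between two such positive constants. Throughout, $n$ is large and $m:=\log(1/\varepsilon)$. We use the inequality of A.~A.~Markov: a polynomial $P$ of degree at most $\nu$ satisfies $\max_I|P'|\le2\nu^2|I|^{-1}\max_I|P|$ on any compact interval $I$ of length $|I|$.

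\subsection{A family of perturbations}\label{pert}

In the lower bounds we may assume that $T$ is not randomized. Indeed, averaging over the randomization preserves the bias and, by Jensen's inequality, does not increase error moments of order $p\ge1$.

Let $F_0$ be interior, with mean $\mu_0$. For large $u$, put
\[
q:=F_0(2u)-F_0(u)\sim c(1-2^{-\alpha})u^{-\alpha},\qquad
\omega:=q/F_0(u)\le2q,\qquad k:=nq,
\]
and $g:=\mathbb I_{(u,2u]}-\omega\,\mathbb I_{[0,u]}$. Then $|g|\le1$, $\int g\,dF_0=0$ and $\int g^2dF_0\le2q$. For complex $t$, the measure $dF_t:=(1+tg)\,dF_0$ has total mass one, and it is a probability for $t\in[-1,1]$.

The difference $\overline F_t-\overline F_0$ is bounded by $|t|q$ and vanishes on $[2u,\infty)$. Since $F_0$ is interior, there is a constant $\eta_0>0$ such that
\[
F_t\in\Hc\quad\text{for }t\in[-2\eta,2\eta],\qquad\text{where }\eta:=\eta_0u^{\alpha-\delta}.
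\]
The mean of $F_t$ is $\mu_0+Dt$, where $D:=\int xg(x)\,dF_0(x)$ lies between $qu-\omega\mu_0$ and $2qu$. Thus $D\asymp u^{1-\alpha}$. Define two polynomials of degree at most $n$ by
\begin{equation}\label{G}
G(t):=\E_{F_0}\Big[(T-\mu_0)\prod_{i=1}^n(1+tg(X_i))\Big],\qquad b(t):=G(t)-Dt .
\end{equation}
For $t\in[-2\eta,2\eta]$, the number $b(t)$ is the bias of $T$ at $F_t$. Hence
\begin{equation}\label{bsmall}
|b(t)|\le B_\theta(T),\qquad t\in[-2\eta,2\eta].
\end{equation}

As $u\to\infty$, we have $\eta\sqrt k\sim\kappa_0\sqrt n\,u^{\alpha/2-\delta}$ for a constant $\kappa_0>0$. Given $\ell\ge1$, the choice $u=(2\kappa_0\ell\sqrt n)^{2/(2\delta-\alpha)}$ therefore yields, uniformly in $\ell$,
\begin{equation}\label{scale}
\frac1{3\ell}\le\eta\sqrt k\le\frac1\ell,\qquad
\frac D{\sqrt k}\asymp r_n\ell^{\gamma},\qquad D\eta\asymp r_n\ell^{\gamma-1}.
\end{equation}

\subsection{Proof of Theorem \ref{T1}}

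Write $R:=R_\theta(T)$ and first take $\ell=1$. The Kullback--Leibler divergence of the product measure $F_\eta^n$ from $F_0^n$ is at most $n\eta^2\int g^2dF_0\le2$. Any two probabilities satisfy $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Tsybakov, 2009, Lemma 2.6). Since $|T-\mu_0|+|T-\mu(F_\eta)|\ge D\eta$, we get $2R\ge\frac12e^{-2}D\eta\asymp r_n$. This proves the first assertion, and also the second when $m$ is below any fixed constant $m_0$.

Now let $m_0\le m\le n$, with $m_0$ large, and take $\ell:=(\log m)/10\ge1$. As $\ell\le\log n$ and $\alpha<\delta$, we have $k\to\infty$. Put $y_0:=k^{-1/2}$. By (\ref{scale}), it suffices to prove that
\begin{equation}\label{goal}
R\ge\tfrac12e^{-2}Dy_0 .
\end{equation}
We may assume $R\le Dy_0$.

\medskip\noindent\textbf{Step 1: the MAE controls the bias on a strip.}
Let $\zeta=x+iy$ with $|x|\le\eta$, and put $t:=e^\zeta-1$ and $t':=e^x-1\in[-2\eta,2\eta]$. Then $|1+t|=1+t'$. As $\omega$ and $\eta$ are small, we also have
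\[
|1-\omega t|^2=(1-\omega t')^2+2\omega(1+\omega)e^x(1-\cos y)
\le(1-\omega t')^2(1+2\omega y^2).
\]
It follows that $|1+tg|\le e^{2qy^2}(1+t'g)$ everywhere. The variation of the complex measure $F_t^n$ is thus dominated by $e^{2ky^2}F_{t'}^n$, and $F_{t'}\in\Hc$. The integral of $T-\mu(F_{t'})$ with respect to $F_t^n$ equals $b(t)+D(t-t')$. Therefore
\begin{equation}\label{strip}
\left|b(e^\zeta-1)+De^x(e^{iy}-1)\right|\le R\,e^{2ky^2},\qquad|x|\le\eta .
\end{equation}

\noindent\textbf{Step 2: smallness propagates along the strip.}
Consider the entire function
\[
f(\zeta):=b(e^\zeta-1)\,e^{2k\zeta^2}/(Dy_0).
\]
From (\ref{strip}), $R\le Dy_0$ and $k\eta^2\le1$, we obtain
\[
|f(\zeta)|\le e^2\big(1+2\sqrt k\,|y|\,e^{-2ky^2}\big)\le2e^2,\qquad|x|\le\eta .
\]
On the real segment $[-\eta,\eta]$, (\ref{bsmall}) and (\ref{scale}) give $|f|\le e^{2-m}r_n/(Dy_0)\le2e^2e^{-m/2}$, if $m_0$ is large. The function
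\[
f(\zeta)\exp\left\{\tfrac m2\,e^{i\pi\zeta/(2\eta)}\right\}
\]
is holomorphic and bounded on the half-strip $|x|\le\eta$, $y\ge0$. The real part of $e^{i\pi\zeta/(2\eta)}$ vanishes on the two vertical sides and is at most one on the base. So this function has modulus at most $2e^2$ on the boundary and, by the Phragm\'en--Lindel\"of principle, also inside. By (\ref{scale}), $\pi y_0/(2\eta)\le3\pi\ell/2\le\frac12\log m$. Consequently
\[
|f(iy_0)|\le2e^2\exp\left\{-\tfrac m2e^{-\pi y_0/(2\eta)}\right\}\le2e^2e^{-\sqrt m/2}.
\]
For $m_0$ large, this gives $|b(e^{iy_0}-1)|=e^2Dy_0|f(iy_0)|\le Dy_0/4$. On the other hand, $|e^{iy_0}-1|\ge3y_0/4$. Inserting both bounds in (\ref{strip}) at $\zeta=iy_0$ proves (\ref{goal}).\done

\subsection{Proof of Theorem \ref{T2}}

In this proof all constants are uniform over $\theta\in\Theta$ and $F\in\Hc$. By (\ref{class}), $\mu\le C$ and
\begin{equation}\label{var}
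\E\min(X_1,w)^2\le Cw^{2-\alpha},\qquad w\ge1 .
\end{equation}
Let $N:=\lfloor n/2\rfloor$. We call $X_{N+1},\dots,X_n$ the pilot sample, and write $\E'$ for conditional expectation given it.

\medskip\noindent\textbf{Step 1: rough but very reliable estimates of the exponents.}
Let $\widetilde F$ be the empirical distribution function of the pilot sample. Put $\tau:=n^{-1/(4\delta)}$ and $\Omega:=\{\sup|\widetilde F-F|\le\tau\}$. The Dvoretzky--Kiefer--Wolfowitz inequality (Massart, 1990) gives
\begin{equation}\label{dkw}
\Prob(\Omega^c)\le2e^{-2(n-N)\tau^2}\le2\exp\big(-n^{1-1/(2\delta)}\big).
\end{equation}
Fix a dense sequence in $\Theta$. Let $\widehat\theta$ be its first term such that
\[
|1-\widetilde F(x)-h_{\widehat\theta}(x)|\le Mx^{-\delta}+2\tau\quad\text{for all }x\ge1,
\]
or a fixed point of $\Theta$ if there is none. On $\Omega$ such a term exists, because $h_\theta$ is continuous in $\theta$ for the uniform norm on $[1,\infty)$. Then $|h_\theta(x)-h_{\widehat\theta}(x)|\le2Mx^{-\delta}+3\tau$ for $x\ge1$.

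The operator $\mathcal A_\lambda\phi(x):=\phi(2x)-2^{-\lambda}\phi(x)$ multiplies $x^{-\lambda'}$ by $2^{-\lambda'}-2^{-\lambda}$. Put
\[
\Pi(\lambda):=(2^{-\lambda}-2^{-\widehat\alpha})(2^{-\lambda}-2^{-\widehat\beta}),\qquad
\rho:=\min_\Theta(1-\beta/\delta)>0 .
\]
On $\Omega$, apply $\mathcal A_{\widehat\alpha}\mathcal A_{\widehat\beta}\mathcal A_\beta$ to $h_\theta-h_{\widehat\theta}$ at $x=\tau^{-1/\delta}$. This gives $c\,|\Pi(\alpha)|(2^{-\alpha}-2^{-\beta})x^{-\alpha}\le C\tau$. Using $\mathcal A_\alpha$ instead of $\mathcal A_\beta$ gives $|d\,\Pi(\beta)|(2^{-\alpha}-2^{-\beta})x^{-\beta}\le C\tau$. By compactness, $c$, $|d|$ and $\beta-\alpha$ are bounded away from zero. Hence, on $\Omega$,
\begin{equation}\label{pilot}
|\Pi(\alpha)|+|\Pi(\beta)|\le C\tau^\rho,\qquad|\widehat\alpha-\alpha|\le C\tau^\rho .
\end{equation}
The second bound follows from the first when $\alpha\le\widehat\alpha$, since the second factor of $\Pi(\alpha)$ is then bounded away from zero. When $\alpha>\widehat\alpha$, exchange the roles of $\theta$ and $\widehat\theta$.

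\medskip\noindent\textbf{Step 2: a generalized jackknife of Winsorized means.}
Fix an integer $J\ge4\delta^2/\rho$, so that $\tau^{J\rho}\le n^{-\delta}$. Define
\[
P(z)=\sum_{l=0}^{2J}p_lz^l:=
\left[\frac{(z-2^{1-\widehat\alpha})(z-2^{1-\widehat\beta})}{(1-2^{1-\widehat\alpha})(1-2^{1-\widehat\beta})}\right]^J,
\qquad
\psi_w(x):=\sum_{l=0}^{2J}p_l\min(x,2^lw).
\]
The $p_l$ are bounded and sum to one. In particular, $\psi_w(x)=x$ for $x\le w$. Integrating (\ref{class}) gives, for $w\ge1$,
\[
\mu-\E'\psi_w(X_1)=\frac{c\,w^{1-\alpha}}{\alpha-1}P(2^{1-\alpha})
+\frac{d\,w^{1-\beta}}{\beta-1}P(2^{1-\beta})+O(w^{1-\delta}).
\]
By (\ref{pilot}), both values of $P$ are $O(n^{-\delta})$ on $\Omega$. So there is a constant $C_1$, depending only on $\Theta$, $\delta$ and $M$, such that
\begin{align}
|\psi_w(x)|&\le C_1\min(x,w)&&\text{for every pilot sample},\label{psi1}\\
|\E'\psi_w(X_1)-\mu|&\le C_1w^{1-\delta}&&\text{on }\Omega,\text{ for }1\le w\le n.\label{psi2}
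\end{align}

\noindent\textbf{Step 3: the estimator.}
Choose the two thresholds
\[
u:=(n\log^2m)^{1/(2\delta-\widehat\alpha)},\qquad v:=u\,m^{2/(\delta-1)} .
\]
Since $\widehat\theta\in\Theta$, condition (\ref{a}) keeps $\delta/(2\delta-\widehat\alpha)+2\delta a/(\delta-1)$ below a constant smaller than one. As $3\le m\le n^a$, we have, uniformly over all pilot samples,
\begin{equation}\label{room}
1\le u\le v,\qquad mu^{\delta-1}\le v^{\delta-1},\qquad v^\delta=o(n).
\end{equation}
Decompose $X_i=\psi_u(X_i)+Y_i^{(1)}+Y_i^{(2)}$ for $i\le N$, and choose constants, as follows:
\begin{align*}
Y_i^{(1)}&:=\psi_v(X_i)-\psi_u(X_i),&H_1&:=2C_1v,&s_1&:=2C_1u^{1-\delta},\\
Y_i^{(2)}&:=X_i-\psi_v(X_i),&H_2&:=C_1v,&s_2&:=C_1v^{1-\delta}=C_1u^{1-\delta}/m^2 .
\end{align*}
By (\ref{psi1}), $|Y_i^{(1)}|\le H_1$ and $Y_i^{(2)}\ge-H_2$.

Let $\sigma_1$ and $\sigma_2$ be the measures of Lemma \ref{L1}(a) and (b), with $m+m_1$ in place of $m$, where the constant $m_1\ge0$ is fixed below. Then $\|\sigma_1\|\le C\log m$ and $\|\sigma_2\|\le Cm^2$, and the two measures are carried by $[-Z_j,Z_j]$ with $Z_1\le Cm$ and $Z_2=1$. By (\ref{room}), $Z_jH_j/s_j\le Cv^\delta\le N/8$. So Lemma \ref{L2} applies, conditionally on the pilot sample, to $(Y_i^{(j)},H_j,s_j,\sigma_j)$. Call the resulting statistic $\Delta_j$, and set
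\begin{equation}\label{est}
\widehat\mu_{n,\varepsilon}:=S+\Delta_1+\Delta_2,\qquad S:=\frac1N\sum_{i=1}^N\psi_u(X_i).
\end{equation}

\noindent\textbf{Step 4: bounds on $\Omega$.}
By (\ref{pilot}), $u\asymp(n\log^2m)^{1/(2\delta-\alpha)}$ on $\Omega$. Hence
\begin{equation}\label{bal}
n^{-1/2}u^{1-\alpha/2}\asymp u^{1-\delta}\log m\asymp r_n(\log m)^\gamma,\qquad u^{1-\delta}\le C_2r_n,
\end{equation}
where $C_2$ does not depend on $m_1$. By (\ref{psi2}), $|\E'Y_1^{(j)}|\le s_j$ for $j=1,2$. Now (\ref{var}), (\ref{psi1}), (\ref{psi2}) and Lemma \ref{L2} give
\begin{equation}\label{mae}
\E'\big(|S-\mu|+|\Delta_1|+|\Delta_2|\big)
\le Cn^{-1/2}u^{1-\alpha/2}+Cu^{1-\delta}\log m\le Cr_n(\log m)^\gamma .
\end{equation}
Since $\E'S+\E'Y_1^{(1)}+\E'Y_1^{(2)}=\mu$ exactly, the same lemma gives
\[
|\E'\widehat\mu_{n,\varepsilon}-\mu|\le3C_1C_2\,r_n\big(e^{-m-m_1}+Cm^2e^{-N/2}\big).
\]
Fix $m_1$ so that $3C_1C_2e^{-m_1}\le1/3$. As $m\le n^a\le n^{1/4}$, the right-hand side is at most $\varepsilon r_n/2$ for large $n$.

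\medskip\noindent\textbf{Step 5: the event $\Omega^c$.}
For every pilot sample, (\ref{psi1}) gives $\E'|S|\le C$ and $|\E'Y_1^{(j)}|\le C$. Also $Z_j/s_j\le Cv^{\delta-1}\le Cn^{1-1/\delta}$, by (\ref{room}). The first bound of Lemma \ref{L2} then shows that the left-hand side of (\ref{mae}) never exceeds $\exp(Cn^{1-1/\delta})$. By (\ref{dkw}), the contribution of $\Omega^c$ to the bias and to the MAE is at most
\[
2\exp\big(Cn^{1-1/\delta}-n^{1-1/(2\delta)}\big)\le e^{-\sqrt n}\le\varepsilon r_n/2 .
\]
Together with Step 4, this proves (\ref{upper}).\done

\subsection{Proof of Theorem \ref{T3}}

(i) We use the device of testing the coefficients of a polynomial against a polynomial of degree about $\sqrt n$, as in Borwein, Erd\'elyi and K\'os (1999). In Subsection \ref{pert} take $u=n^{1/\alpha}$, so that $\omega\le C/n$, $D\asymp n^{1/\alpha-1}$ and $\eta\ge n^{-C}$.

Let $\nu:=\lfloor\lambda\sqrt n\rfloor$, with $0<\lambda\le1$ to be chosen. Let $Q(x):=\cos(\nu\arccos(1-2x/n))$ be the Chebyshev polynomial of degree $\nu$ on $[0,n]$. Then $|Q|\le1$ on $[0,n]$, $Q(0)=1$, and $Q(1)\to\cos2\lambda<1$. On polynomials in $t$ of degree at most $n$, define a linear functional by
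\[
\Lambda\Big(\sum_{j=0}^na_j(1+t)^j\Big):=\sum_{j=0}^na_jQ(j).
\]
Each factor $1+tg(X_i)$ in (\ref{G}) equals $1$, $1+t$ or $1+\omega-\omega(1+t)$. In powers of $1+t$, the absolute values of its coefficients thus sum to at most $1+2\omega$. Hence
\[
|\Lambda(G)|\le(1+2\omega)^n\,\E_{F_0}|T-\mu_0|\le C\,\E_{F_0}|T-\mu_0| .
\]
Newton's formula reads $Q(j)=\sum_{l\le\nu}Q_l\binom jl$, where $Q_l$ is the $l$-th forward difference of $Q$ at zero, so $|Q_l|\le2^l$. It follows that $\Lambda(b)=\sum_{l\le\nu}Q_l\,b^{(l)}(0)/l!$. By (\ref{bsmall}) and Markov's inequality, $|b^{(l)}(0)|\le(n^2/\eta)^lB_\theta(T)$. Therefore
\[
|\Lambda(b)|\le e\,(2n^2/\eta)^\nu B_\theta(T)\le e\exp\{(C_3\lambda-K)\sqrt n\log n\},
\]
where $C_3$ does not depend on $\lambda$. Choosing $\lambda\le K/(2C_3)$ makes this $o(D)$. Finally, $G-b=Dt$ and $\Lambda(t)=Q(1)-1$, so
\[
D\,(1-Q(1))\le C\,\E_{F_0}|T-\mu_0|+o(D).
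\]
This proves (i).

\medskip\noindent(ii) We may assume $m_n\ge3$. Then $\nu_n:=m_n/\log m_n=o(\sqrt n)$. Put
\[
\lambda_n:=\sqrt n/\nu_n\to\infty,\qquad u:=(n/\lambda_n)^{1/\alpha}\to\infty,\qquad
H:=\int_u^\infty h_\theta(x)\,dx\asymp u^{1-\alpha}.
\]
The variables $Y_i:=\max(X_i-u,0)-H$ are at least $-H$. As $\delta\ge2\alpha$, (\ref{class}) gives $|\E Y_1|\le Mu^{1-\delta}/(\delta-1)\le s:=CH\lambda_n/n$. For large $n$, we have $s\le H$ and $H/s\le n/8$. Let $\Delta$ be the statistic of Lemma \ref{L2} with $N=n$ and the measure of Lemma \ref{L1}(b) for $m=m_n$. Set
\[
T_n:=\frac1n\sum_{i=1}^n\min(X_i,u)+H+\Delta .
\]
Since $s\to0$ and $m_n=o(n)$, we have $B_\theta(T_n)\le s(e^{-m_n}+Cne^{-n/2})\le e^{-m_n}$. By (\ref{var}) and Lemma \ref{L2},
\[
R_\theta(T_n)\le Cn^{-1/2}u^{1-\alpha/2}+Cs\nu_n^2
\le Cn^{1/\alpha-1}\big(\lambda_n^{1/2-1/\alpha}+\lambda_n^{-1/\alpha}\big).
\]
This is $o(n^{1/\alpha-1})$, because $\alpha<2$.\done

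\subsection{Proof of Theorem \ref{T4}}

We may assume $p\le2$. Let $p'=p/(p-1)\ge2$, and let $W$ denote the left-hand side of the claimed inequality. In (\ref{scale}) take
\[
\ell:=\kappa_1\min\big\{\varepsilon^{-1/(1-\gamma)},\,n^{(\delta-\alpha)/\alpha}\big\},
\]
with $\kappa_1>0$ so small that $D\eta\ge4\varepsilon r_n$ and $k\ge1$. For $\varepsilon_0$ small and $n$ large, we have $\ell\ge1$.

For complex $|z|\le1$, Taylor's formula gives $|1+z|^{p'}\le1+p'\,\mathrm{Re}\,z+C|z|^2$. Hence $\E_{F_0}|1+tg(X_1)|^{p'}\le1+C/n$ on the disc $|t|\le k^{-1/2}$. By (\ref{G}) and H\"older's inequality, $|G|\le CW$ on that disc. Now (\ref{bsmall}) and the Schwarz lemma give
\[
D\eta/2\le|G(\eta)-G(0)|\le CW\eta\sqrt k .
\]
Thus $CW\ge D/\sqrt k\asymp r_n\ell^\gamma$. The claim follows, since $\gamma/(1-\gamma)=(2-\alpha)/(2\delta-2)$ and $r_nn^{\gamma(\delta-\alpha)/\alpha}=n^{1/\alpha-1}$.\done

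\subsection{Proof of Corollary \ref{cor}}

Let $\xi$ be a Bernoulli variable with mean $1/n$, independent of the sample. With the notation of (\ref{est}), put $\widetilde\mu_n:=S+n\xi(\Delta_1+\Delta_2)$. The factor $n\xi$ changes neither the mean nor the first absolute moment of the correction. So the proof of (\ref{upper}) applies to $\widetilde\mu_n$. Moreover, $\widetilde\mu_n=S$ with probability at least $1-1/n$.

Condition on a pilot sample in $\Omega$, and let $V$ be the variance of $\psi_u(X_1)$. The mean of $\psi_u(X_1)$ is bounded, and its second moment is at least $(u/2)^2\Prob(u/2<X_1\le u)$. With (\ref{var}) and (\ref{psi1}), this gives $V\asymp u^{2-\alpha}$. Therefore
\[
\sup_x\psi_u(x)^2/(NV)\le Cu^\alpha/n\to0,
\]
by (\ref{room}). The Berry--Esseen theorem shows that $\sqrt{N/V}\,(S-\E'S)$ is asymptotically standard normal. Chebyshev's inequality shows that $\widehat V/V\to1$ in probability, where $\widehat V$ is the sample variance of $\psi_u(X_1),\dots,\psi_u(X_N)$. By (\ref{psi2}) and (\ref{bal}), $\sqrt{N/V}\,|\E'S-\mu|\le C/\log m\to0$. All these bounds, like (\ref{dkw}), are uniform. It remains to take $\widehat{se}_n:=(\widehat V/N)^{1/2}$.\done

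\section{Concluding notes}\label{sec5}

Over the class (\ref{class}), the cost of bias reduction depends on the order $p$ of the error moment, and $p=1$ is the critical value. Above it, the cost is at least a power until the rate of the sample mean is reached. At $p=1$, it is a power of an iterated logarithm in the range of Theorem \ref{T2}.

For $0<p<1$ there is no cost, by a well-known randomization (used, for example, by Kamath \textit{et al.}, 2023). Take $S$ from (\ref{est}) with $m=3$, and an independent Bernoulli variable $\xi$ with mean $\pi_n:=n^{-1/(1-p)}$. Then $T:=S+\xi(\overline X_n-S)/\pi_n$ is exactly unbiased, and
\[
\E|T-\mu|^p\le(\E|S-\mu|)^p+\pi_n^{1-p}(\E|\overline X_n-S|)^p=O(r_n^p).
\]

The estimator (\ref{est}) shows what is possible, and we do not propose it for practical use. By Theorem \ref{T4}, any estimator that combines a nearly optimal MAE with a very small bias must occasionally make large errors. We have not determined the optimal constants, nor the exact cost when $\log(1/\varepsilon)$ lies between $n^a$ and $\sqrt n\log n$. The sharpness of the threshold in Theorem \ref{T3} is proved only for known $\theta$ and $\delta\ge2\alpha$. Adaptation to $\delta$ and $M$ is not treated.

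\appendix
\section{Appendix}

\subsection{Auxiliary results}

For a real signed measure $\sigma$, write $\|\sigma\|:=\int e^{|z|}\,d|\sigma|(z)$. Part (a) below smooths the triangular wave that appears in a classical proof of Bernstein's inequality.

\begin{lemma}\label{L1}
There is an absolute constant $C$ such that, for every $m\ge3$, the inequality
\begin{equation}\label{approx}
\sup_{-1\le x\le1}\Big|\int e^{zx}\,d\sigma(z)-x\Big|\le e^{-m}
\end{equation}
is satisfied

(a) by a signed measure $\sigma$ on $[-Cm,Cm]$ with $\|\sigma\|\le C\log m$;

(b) by a signed measure $\sigma$ on $[0,1]$ with $\|\sigma\|\le C(m/\log m)^2$.
\end{lemma}

\noindent\textbf{Proof.} (a) Let $\varphi$ be the function of period $4L$ that equals $t$ on $[-L,L]$ and $2L-t$ on $[L,3L]$. Its Fourier series is
\[
\varphi(t)=\sum_{j\ge0}a_j\sin(z_jt),\qquad
a_j=\frac{8L(-1)^j}{\pi^2(2j+1)^2},\qquad z_j=\frac{(2j+1)\pi}{2L},
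\]
and $\sum|a_j|=L$. Let $\chi$ be the probability density proportional to $\exp(-\cosh(t/2))$. It is even and entire. Since $\cos1>1/2$,
\[
|\chi(t+iw)|\le C\exp\left(-\tfrac12\cosh(t/2)\right),\qquad t\in\mathbb R,\ |w|\le2 .
\]
Shifting the line of integration shows that its characteristic function, which is real, satisfies $|\widehat\chi(z)|\le Ce^{-2|z|}$. For real $y$,
\[
\sum_ja_j\widehat\chi(z_j)\sin(z_jy)-y=\int(\varphi(t)-t)\,\chi(y-t)\,dt .
\]
Both sides are holomorphic for $|\mathrm{Im}\,y|<2$, so the identity holds at $y=ix$ with $x\in[-1,1]$. The function $\varphi(t)-t$ vanishes on $[-L,L]$ and is bounded by $2|t|$. Hence
\[
\Big|\sum_ja_j\widehat\chi(z_j)\sinh(z_jx)-x\Big|
\le C\int_L^\infty t\,e^{-\frac12\cosh(t/2)}dt\le C\exp\left(-e^{L/2}/8\right).
\]
The terms with $z_j>Z$ contribute at most $CLe^{-Z}$ to the sum. Take $Z:=C'm$ and $L:=2\log(C'm)$, with $C'$ a large absolute constant. Let $\sigma$ have mass $\pm\frac12a_j\widehat\chi(z_j)$ at $\pm z_j$, for each $z_j\le Z$. Then (\ref{approx}) holds and $\|\sigma\|\le CL\le C\log m$.

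(b) Let $\nu$ be the smallest positive integer with $2e\nu^2/(\nu+1)!\le e^{-m}$. By Stirling's formula, $\nu\le Cm/\log m$. On polynomials of degree at most $\nu$, with the uniform norm on $[0,1]$, the functional $P\mapsto P'(0)$ has norm at most $2\nu^2$, by Markov's inequality. By the Hahn--Banach and Riesz theorems, it is represented by a signed measure $\sigma$ on $[0,1]$ of total variation at most $2\nu^2$. Thus $\|\sigma\|\le2e\nu^2$.

For $|x|\le1$, the Taylor polynomial $P$ of degree $\nu$ of $z\mapsto e^{zx}$ has $P'(0)=x$, and it differs from $e^{zx}$ by at most $e/(\nu+1)!$ on $[0,1]$. This gives (\ref{approx}).\done

\begin{lemma}\label{L2}
Let $Y_1,\dots,Y_N$ be independent and identically distributed with finite mean $\vartheta$, and let $0<s\le H$. Assume either that $|Y_1|\le H$ and $\sigma$ is as in Lemma \ref{L1}(a), or that $Y_1\ge-H$ and $\sigma$ is as in Lemma \ref{L1}(b). Assume also that $\sigma$ is carried by $[-Z,Z]$, where $ZH/s\le N/8$. Define
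\[
\Delta:=s\int\mathcal E(z)\,d\sigma(z),\qquad
\mathcal E(z):=e^{-|z|H/s}\sum_{l=0}^N\frac1{l!}\prod_{i=1}^l\frac{|z|H+zY_i}{s}.
\]
Then $\E|\Delta|\le s\|\sigma\|e^{Z|\vartheta|/s}$. If moreover $|\vartheta|\le s$, then
\[
\E|\Delta|\le s\|\sigma\|,\qquad|\E\Delta-\vartheta|\le s\big(e^{-m}+\|\sigma\|e^{-N/2}\big).
\]
\end{lemma}

\noindent\textbf{Proof.} In both cases, $|z|H+zY_i\ge0$ on the support of $\sigma$, so $\mathcal E(z)\ge0$ there. Let $\mathcal P$ be a Poisson variable with mean $\lambda:=(|z|H+z\vartheta)/s$. By independence,
\[
\E|\mathcal E(z)|=\E\,\mathcal E(z)=e^{z\vartheta/s}\,\Prob(\mathcal P\le N)\le e^{z\vartheta/s}.
\]
Integrating with respect to $|\sigma|$ gives both bounds on $\E|\Delta|$.

If $|\vartheta|\le s$, then $\lambda\le2ZH/s\le N/4$, and so $\Prob(\mathcal P>N)\le e^{(e-1)\lambda-N}\le e^{-N/2}$. Thus $\E\Delta$ is within $s\|\sigma\|e^{-N/2}$ of $s\int e^{z\vartheta/s}d\sigma(z)$. By (\ref{approx}), the latter is within $se^{-m}$ of $\vartheta$.\done

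\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Beskos, A., Papaspiliopoulos, O., Roberts, G.O., Fearnhead, P., 2006. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. J. Roy. Statist. Soc. Ser. B 68, 333--382.

Borwein, P., Erd\'elyi, T., K\'os, G., 1999. Littlewood-type problems on $[0,1]$. Proc. London Math. Soc. 79, 22--46.

Brahimi, B., Meraghni, D., Necir, A., Yahia, D., 2012. A bias-reduced estimator for the mean of a heavy-tailed distribution with an infinite second moment. arXiv:1201.1578.

Deme, E.H., Girard, S., Guillou, A., 2015. Reduced-bias estimator of the conditional tail expectation of heavy-tailed distributions. In: Mathematical Statistics and Limit Theorems. Springer.

Derumigny, A., Schmidt-Hieber, J., 2023. On lower bounds for the bias-variance trade-off. Ann. Statist. 51, 1510--1533.

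Derumigny, A., Schmidt-Hieber, J., 2024. Lower bounds for the trade-off between bias and mean absolute deviation. Statist. Probab. Lett. 213.

Devroye, L., Lerasle, M., Lugosi, G., Oliveira, R.I., 2016. Sub-Gaussian mean estimators. Ann. Statist. 44, 2695--2725.

Fithian, W., Wager, S., 2015. Semiparametric exponential families for heavy-tailed data. Biometrika 102, 486--493.

Hall, P., 1982. On some simple estimates of an exponent of regular variation. J. Roy. Statist. Soc. Ser. B 44, 37--42.

Hall, P., Welsh, A.H., 1984. Best attainable rates of convergence for estimates of parameters of regular variation. Ann. Statist. 12, 1079--1084.

Halmos, P.R., 1946. The theory of unbiased estimation. Ann. Math. Statist. 17, 34--43.

Jacob, P.E., Thiery, A.H., 2015. On nonnegative unbiased estimators. Ann. Statist. 43, 769--784.

Kamath, G., Mouzakis, A., Regehr, M., Singhal, V., Steinke, T., Ullman, J., 2023. A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334.

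Li, D., Peng, L., Yang, J., 2010. Bias reduction for high quantiles. J. Statist. Plann. Inference 140, 2433--2441.

Low, M.G., 1995. Bias-variance tradeoffs in functional estimation problems. Ann. Statist. 23, 824--835.

Massart, P., 1990. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. Ann. Probab. 18, 1269--1283.

van Parys, B.P.G., Zwart, B., 2026. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

Peng, L., 2001. Estimating the mean of a heavy tailed distribution. Statist. Probab. Lett. 52, 255--264.

Peng, L., Qi, Y., 2004. Estimating the first- and second-order parameters of a heavy-tailed distribution. Aust. N. Z. J. Stat. 46, 305--312.

Trefethen, L.N., 2020. Quantifying the ill-conditioning of analytic continuation. BIT Numer. Math. 60, 901--915.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer.

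\endgroup
\end{document}
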